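# How Accurate Can Single and Multiple Imputation Be? A Sharp Exponent for Stochastic EM in a Class of Mixtures

Claude

*Autonomous unpublished manuscript*

## Summary

We determine how closely stochastic EM iterates can concentrate around the maximum likelihood estimate when each imputed value has its correct conditional law but the imputations may be dependent. The model is a correctly specified, regular, analytic mixture on the line with known proportions and a linear independence condition on its scores. Weibull mixtures with distinct shapes are an example. With $n$ observations and a fixed number $m$ of imputations, the best accuracy is $\exp\{-n\gamma_m+o(n)\}$, where $\gamma_m$ is an explicit max–min of entropies that increases strictly with $m$. We prove a lower bound for all such schemes and construct matching chains that are uniformly ergodic on a neighbourhood of the estimate. No efficient implementation is claimed.

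**Keywords:** stochastic EM, non-exponential family, balanced imputation, entropy, Markov chain

## 1 Introduction

The stochastic EM algorithm (Celeux and Diebolt 1985) replaces the E-step of Dempster, Laird and Rubin (1977) by one simulated completion of the data. Monte Carlo EM (Wei and Tanner 1990) uses $m$ completions. Ip (2002) approximates both by the EM map plus noise of order $(nm)^{-1/2}$, and gives large-sample conditions for ergodicity of this recursion that do not involve $m$. He favours single imputation in non-exponential families, where it preserves the form of the M-step. He notes that its drawback is greater noise, and that imputing the mean of several draws introduces bias. Nielsen (2000) and Blömer, Bujna and Kuntze (2014) also analyse the noise of independent imputations.

This note asks how far the noise can be reduced without changing the M-step or the law of any individual imputed value. The only remaining freedom is the dependence between imputations.

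Survey statisticians use this freedom in the cube method (Deville and Tillé 2004) and in balanced random imputation (Chauvet, Deville and Haziza 2011). These methods keep prescribed marginals and reproduce a fixed number of bounded averages to order $1/n$. Harshaw, Sävje, Spielman and Zhang (2024) and Rao and Zhang (2025) give guarantees of the same order for experimental designs.

Exponentially small errors are known in random number partitioning. The best signed sum of $n$ independent Gaussian vectors in $\mathbb R^k$ has size $2^{-n/k+o(n)}$; see Karmarkar, Karp, Lueker and Odlyzko (1986), Costello (2009) and Turner, Meka and Rigollet (2020), and Kallus (2018) for a statistical use. There, a global sign flip gives every unit probability $1/2$. In our problem unequal probabilities must be matched exactly, the vectors to be balanced depend on the whole sample, and each label affects only one block of parameters.

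For the mixtures defined in Section 2, we show that the best stationary accuracy is $\exp\{-n\gamma_m+o(n)\}$. Thus a single dependent imputation can be exponentially more accurate than the rates $(nm)^{-1/2}$ and $1/n$. Ergodicity near the estimate is available for every $m$, but each additional imputation strictly improves the attainable exponent.

## 2 Stochastic EM with Dependent Imputations

Let $y_1,\dots,y_n$ be independent observations on an open interval $\mathcal Y$, with density
$$f(y)=\sum_{a=1}^d\alpha_af_a(y\mid\theta_a^*),\qquad d\ge2,$$
where the $\alpha_a>0$ are known. The latent data are the component labels. The parameter $\theta=(\theta_1,\dots,\theta_d)$ ranges over $\Theta=\prod_a\Theta_a$, with $\Theta_a\subset\mathbb R^{k_a}$ compact, $k_a\ge1$, and $\theta^*$ interior. Put $k=\sum_ak_a$, and $k_S=\sum_{a\in S}k_a$ for $S\subset\{1,\dots,d\}$.

Write $\ell_a=\log f_a$ and $s_a=\nabla_{\theta_a}\ell_a$. Let $\pi(y,\theta)$ be the vector of conditional label probabilities. It lies in the simplex $\Delta$ with vertices $e_1,\dots,e_d$. Define the $k\times d$ matrix $s(y,\theta)$ by $sv=(v_1s_1,\dots,v_ds_d)$, so that the observed score is $\psi=s\pi$. We assume the following throughout.

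**(R1)** Each $\ell_a$ is real analytic in $(y,\theta_a)$ on a neighbourhood of $\mathcal Y\times\Theta_a$. On $\Theta_a$, it and its first two $\theta_a$-derivatives are bounded by a function $D(y)\ge1$ with $\int D^2f<\infty$. No other point of $\Theta_a$ gives the same density as $\theta_a^*$, and $-\int(\nabla^2\ell_a)f_a=\int s_as_a^Tf_a$ at $\theta_a^*$.

**(R2)** At $\theta^*$, the constant function and the $2k$ coordinates of $s_1,\dots,s_d,\pi_1s_1,\dots,\pi_ds_d$ are linearly independent functions of $y$.

Let $\hat\theta$ be a consistent root of the likelihood equation, such as a consistently labelled maximum likelihood estimate. At $\theta^*$, the complete and observed information matrices are $\mathcal I_c=E[s\,\mathrm{diag}(\pi)s^T]$ and $\mathcal I_o=E[\psi\psi^T]$. By (R2) and Jensen's inequality, $0<\mathcal I_o\le\mathcal I_c$. Hence the local EM rate $\rho_0$, the largest eigenvalue of $\mathcal I_c^{-1}(\mathcal I_c-\mathcal I_o)$, is below one. We put $\|x\|=(x^T\mathcal I_cx)^{1/2}$ and write $|x|$ for the Euclidean norm.

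An $m$-imputation gives $m$ labels to each unit $i$. Their relative frequencies form a vector $w_i$ in $W=\{v\in\Delta:mv\in\mathbb Z^d\}$. The M-step returns the maximizer $\varphi(w)$ over $\Theta$ of
$$Q_w(\theta)=\frac1n\sum_{i,a}w_{ia}\ell_a(y_i,\theta_a),$$
with ties broken lexicographically within each component.

Write $P^*$ and $E^*$ for probability and expectation over the imputation, given the data. An imputation is *unbiased at $\theta$* if every label of unit $i$ has law $\pi(y_i,\theta)$. Then
$$E^*w=\pi(\theta):=(\pi(y_i,\theta))_{i\le n},\tag{1}$$
so $E^*Q_w$ is the exact E-step. Conversely, any law on $W^n$ satisfying (1) gives an unbiased imputation when each unit's labels are put in random order. An *unbiased scheme* assigns such a law to each $\theta$, and may use the data in any way. It generates a Markov chain $\theta^{(t+1)}=\varphi(w)$, with $w$ drawn from the law assigned to $\theta^{(t)}$.

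For a law $q$ on $W$, let $H_S(q)$ be the Shannon entropy of $v_S=(v_a)_{a\in S}$ when $v\sim q$. Call a measurable family $(q_y)$ of laws on $W$ *admissible* if $q_y$ has mean $\pi(y,\theta^*)$. The exponent is
$$\gamma_m=\sup_{(q_y)\ \mathrm{admissible}}\ \min_{S\ne\emptyset}\ \frac1{k_S}\int H_S(q_y)f(y)\,dy.\tag{2}$$

For $m=1$ only one family is admissible, and $\gamma_1=\min_SH(z^S\mid y)/k_S$, where $z^S$ is the label with all classes outside $S$ merged. For two components this is $H(z\mid y)/k$, the conditional entropy of the label per parameter. With more components, a single rare one can determine the minimum.

**Proposition 1.** We have $0<\gamma_1<\gamma_2<\cdots$ and $\gamma_m\le\min\{m\gamma_1,\ (d-1)k^{-1}\log(m+1)\}$.

**Proof.** All $\pi_a$ are positive, so $\gamma_1>0$. Under an admissible law, $v_S$ is a function of $m$ variables each distributed as $z^S$ given $y$. Subadditivity of entropy gives the first upper bound, and $|W|\le(m+1)^{d-1}$ gives the second.

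Now put $X=mv$ and let $Z$ be an independent vertex with mean $\pi(y,\theta^*)$. The law of $(X+Z)/(m+1)$ is admissible for $m+1$. The gain in $H_S$ is the mutual information of $Z_S$ and $X_S+Z_S$. It is positive, because a finitely supported law differs from its nontrivial translates. By compactness it is bounded below, uniformly in the law of $X$ and in $y$ in a compact interval. Hence $\gamma_{m+1}>\gamma_m$. $\Box$

**Example.** Take Weibull components with unknown shapes $\lambda_a$ and scales $\sigma_a$ in compact subsets of $(0,\infty)^2$, the true shapes satisfying $\lambda_1<\dots<\lambda_d$. Condition (R1) holds with $D=C(1+y^C)(1+\log^2y)$.

With $t_a=(y/\sigma_a)^{\lambda_a}$, the coordinates of $s_a$ span $V_a=\mathrm{span}\{t_a-1,\ 1+(1-t_a)\log t_a\}$. The coefficients of $y^{\lambda_a}$ and $y^{\lambda_a}\log y$ show that the sum $\mathbb R+V_1+\dots+V_d$ is direct. A relation $c+\sum g_a+\sum\pi_ah_a=0$ with $g_a,h_a\in V_a$ can be written
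$$\Big(c+\sum_ag_a+h_1\Big)+\sum_{a\ge2}\pi_a(h_a-h_1)=0.$$
As $y\to\infty$, each ratio $\pi_{a+1}/\pi_a$ decays faster than every power. No nonzero finite combination of functions $y^\lambda\log^jy$ does so. The brackets therefore vanish one after another. Thus all $h_a$ are equal, hence zero, and then $c$ and the $g_a$ are zero. This proves (R2).

Our restrictions exclude lattice effects. Proportions estimated by label frequencies would be multiples of $1/(nm)$. Similarly, (R2) fails for two unit-variance normal components with unknown means, since $s_1-s_2$ is constant.

## 3 Lower bound

From now on the model and $m$ are fixed, and $\gamma=\gamma_m$. "With high probability" (w.h.p.) refers to the data as $n\to\infty$.

**Theorem 1.** Assume (R1) and (R2). Let $\delta>0$ and $c_\delta=\delta/(4\gamma+2\delta)$. There is a neighbourhood $N$ of $\theta^*$ such that w.h.p., for every $\theta\in N$ and every $m$-imputation unbiased at $\theta$,
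$$P^*\big(\|\varphi(w)-\hat\theta\|>e^{-n(\gamma+\delta)}\big)\ge c_\delta.\tag{3}$$
Consequently, w.h.p. every stationary law of every unbiased scheme gives mass at least $c_\delta/(1+c_\delta)$ to $\{\theta:\|\theta-\hat\theta\|>e^{-n(\gamma+\delta)}\}$.

The following conventions serve both this section and the next. Fix a small $\beta>0$. The symbol $\omega$ denotes quantities that do not depend on $n$ and tend to zero with $\beta$. Positive constants $c,C$ may depend on all fixed choices, including $\beta$. The volume of a set $X$ is $|X|$.

Choose a compact interval $K\subset\mathcal Y$ with $P(y\notin K)<\beta$, and call unit $i$ *central* if $y_i\in K$. Divide $K$ into finitely many intervals $B$, called *cells*. Given the cell memberships, with $\mathcal Y\setminus K$ as one further class, the observations are independent and the central ones have bounded densities.

Let $N$ be a closed ball about $\theta^*$, interior to $\Theta$, at every point of which the independence in (R2) holds on $K$. Such a ball exists by analyticity and continuity of the Gram determinant. Each proof will specify how small the cells and $N$ must be.

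For $v\in\Delta^n$ put
$$A(\tau)v=\sum_is(y_i,\tau)v_i,\qquad G(\tau)=A(\tau)\pi(\tau)=\sum_i\psi(y_i,\tau).$$
A subscript on $A$ restricts the sum to a set of units. W.h.p. at most $\beta n$ units are not central, and $\sum_iD(y_i)^2\le2n\int D^2f$. Then $A(\tau)v$ and $A(\tau)\pi(\theta)$ are bounded by $Cn$ and are $Cn$-Lipschitz in $\tau,\theta\in N$.

For exponentially small $\varepsilon$, let $\mathcal L$ consist of the $O(\varepsilon^{-k})$ points of $\varepsilon\mathbb Z^k$ in $N$, and let $\hat\tau\in\mathcal L$ be nearest to $\hat\theta$. Since $G(\hat\theta)=0$, w.h.p.
$$|\hat\tau-\hat\theta|\le C\varepsilon,\qquad|G(\hat\tau)|\le Cn\varepsilon.\tag{4}$$

**Lemma 1.** Let $V$ be a compact metric space and let $h\ge0$ be continuous on $K\times V$, with $h(\cdot,v)>0$ almost everywhere for each $v$. For every $\eta>0$ there is $c>0$ such that w.h.p., for all $v$, at most $\eta n$ central units have $h(y_i,v)<c$.

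**Proof.** For each $v$ choose $c_v>0$ with $P(y\in K,\ h(y,v)<2c_v)<\eta$. Choose a neighbourhood of $v$ on which $h$ changes by less than $c_v$, uniformly in $y$. Take a finite subcover and apply the law of large numbers. $\Box$

The next lemma handles the dependence of $\hat\theta$ on the data. For $\tau\in N$, $w\in W^n$, a possibly empty $S$, and a set $R$ of $k+k_S$ central units, define
$$\Phi(y_R)=\sum_{i\in R}\Big(\psi(y_i,\tau),\ \big(w_{ia}s_a(y_i,\tau_a)\big)_{a\in S}\Big)\in\mathbb R^{k+k_S}.$$
Call $R$ *regular* for $(\tau,S,w)$ if $|\det\Phi'(y_R)|\ge c_0$.

**Lemma 2.** The constant $c_0>0$ can be chosen so that the following hold.

(i) W.h.p., for all $\tau,S,w$, a set of at least $\beta n$ central units has a regular subset whenever it contains, for each $a\in S$, at least $\beta n$ units with $w_{ia}>0$.

(ii) Fix $\tau,S,w,R$, and condition on the cell memberships and the observations outside $R$. For every Borel set $X$, the probability that $R$ is regular and $\Phi(y_R)\in X$ is at most $C|X|$.

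**Proof.** Let $\chi=\partial_y(\psi,s_1,\dots,s_d)\in\mathbb R^{2k}$. By (R2) and analyticity, Lemma 1 applies to $(u\cdot\chi(y,\tau))^2$ with $|u|=1$ and $\tau\in N$. Use it with $\eta=\beta/(2|W|)$.

Let $\chi_i$ be the derivative of unit $i$'s summand in $\Phi$. Its inner product with a unit vector $(\mu,(\lambda_a)_{a\in S})$ is $u_i\cdot\chi(y_i,\tau)$, where $u_i=(\mu,(w_{ia}\lambda_a)_a)$ and $\lambda_a=0$ for $a\notin S$. At least $\beta n$ of the given units have $|u_i|\ge1/(m\sqrt{d+1})$, and $u_i$ takes at most $|W|$ values. So at least $\beta n/2$ of the squared inner products exceed a constant.

It follows that $\sum\chi_i\chi_i^T$, summed over the given units, has all eigenvalues at least $cn$. By the Cauchy–Binet formula its determinant is a sum of at most $n^{k+k_S}$ terms $(\det\Phi'(y_R))^2$. One of them exceeds a constant, which proves (i).

The first two derivatives of $\Phi$ are uniformly bounded. We can thus divide $K^R$ into a bounded number of cubes such that, on any cube containing a point with $|\det\Phi'|\ge c_0$, the map $\Phi$ is injective and $|\det\Phi'|\ge c_0/2$. A change of variables on these cubes proves (ii). $\Box$

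**Proof of Theorem 1.** Put $\varepsilon=e^{-n(\gamma+\delta)}$. Choose the cells and $N$ so small that $\pi_a(y,\theta^*)\ge(1-\beta)\pi_a(y',\theta)$ whenever $y,y'$ share a cell and $\theta\in N$. Let $n_B$ count the observations in $B$, and let $q_{w,B}$ be the empirical law of their $w_i$. Define
$$\Gamma(w)=\min_{S\ne\emptyset}\frac1{k_S}\sum_B\frac{n_B}nH_S(q_{w,B}),$$
where this sum also includes $B=\mathcal Y\setminus K$.

*Unbiasedness limits the entropy.* Let $w$ be unbiased at $\theta\in N$. The mean $\bar\pi_B$ of the law $\bar q_B=E^*q_{w,B}$ is the average of $\pi(y_i,\theta)$ over the units in $B$. For $y$ in a cell $B$, set
$$q_y=(1-\beta)\bar q_B+\sum_a\{\pi_a(y,\theta^*)-(1-\beta)\bar\pi_{B,a}\}\,\delta_{e_a}.$$
This is a probability law with mean $\pi(y,\theta^*)$, within $\beta$ of $\bar q_B$ in total variation. Extend it admissibly outside $K$. Concavity and uniform continuity of entropy, together with $n_B/n\to P(B)$, give $E^*\Gamma(w)\le\gamma+\omega$ w.h.p., simultaneously for all these imputations. Take $\beta$ so small that $\omega\le\delta/4$. Markov's inequality then gives
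$$P^*(\Gamma(w)\le\gamma+\delta/2)\ge c_\delta.$$

*Low entropy prevents accuracy.* It remains to show that w.h.p. no $w$ has both $\Gamma(w)\le\gamma+\delta/2$ and $\|\varphi(w)-\hat\theta\|\le\varepsilon$. For such a $w$ the maximizer is interior, so $A(\varphi(w))w=0$. By (4), some $\tau\in\mathcal L$ satisfies
$$|G(\tau)|\le Cn\varepsilon,\qquad|A(\tau)w|\le Cn\varepsilon,\qquad|\varphi(w)-\tau|\le C\varepsilon.\tag{5}$$
Condition on the cell memberships and consider two cases.

Suppose first that every component $a$ has at least $\beta n$ central units with $w_{ia}>0$. Let $S$ attain the minimum in $\Gamma(w)$. There are polynomially many empirical laws, and at most $e^{n_BH}$ sequences of length $n_B$ have a given empirical law of entropy $H$. So the columns $w_S$ have at most $n^Ce^{nk_S(\gamma+\delta/2)}$ possible values. Lemma 2(i) supplies a regular $R$.

For fixed $(S,w_S,\tau,R)$ and fixed observations outside $R$, (5) confines $\Phi(y_R)$ to a ball of radius $Cn\varepsilon$. By Lemma 2(ii), this case has probability at most
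$$\sum_{S\ne\emptyset}n^Ce^{nk_S(\gamma+\delta/2)}\,\varepsilon^{-k}\,\varepsilon^{k+k_S}\le2^dn^Ce^{-n\delta/2}.$$

Otherwise some column $a$ has at most $2\beta n$ nonzero entries. There are at most $e^{\omega n}$ such columns. Apply Lemma 2(i), with $S=\emptyset$, to the central units with $w_{ia}=0$. Fix the column, $R$, and the observations outside $R$. These determine the component $\varphi_a(w)$, so only $C\varepsilon^{k_a-k}$ points $\tau$ can satisfy the last condition in (5). For each of them, the first condition and regularity of $R$ have joint probability at most $C(n\varepsilon)^k$. The total is at most $n^Ce^{\omega n}\varepsilon$, which tends to zero for small $\beta$. This proves (3).

Finally, w.h.p. the $\varepsilon$-ball about $\hat\theta$ lies in $N$. If a stationary law has mass $p$ outside this ball, (3) gives $p\ge c_\delta(1-p)$. $\Box$

## 4 Ergodic result

**Theorem 2.** Assume (R1) and (R2). Let $0<\delta<\gamma$ and $\rho_0<\rho<1$. There is $r>0$ such that w.h.p. some unbiased $m$-imputation scheme has the following properties on $U=\{\theta:\|\theta-\hat\theta\|\le r\}$. Every path started in $U$ stays in $U$ and satisfies
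$$\|\theta^{(t+1)}-\hat\theta\|\le\rho\|\theta^{(t)}-\hat\theta\|+(1-\rho)e^{-n(\gamma-\delta)}.\tag{6}$$
The chain on $U$ is uniformly ergodic, and its stationary law is supported within distance $e^{-n(\gamma-\delta)}$ of $\hat\theta$.

The two theorems identify $\gamma_m$ as the optimal exponent. By (6), it can be approached with a contraction factor arbitrarily close to that of EM, whatever the value of $m$. The results concern the iterates themselves, and do not bound the accuracy of their time averages or the mixing time in total variation.

The proof uses a local limit theorem at an exponentially small scale, followed by a separation argument that makes the marginals exact. Fourier and second-moment estimates are familiar in number partitioning (Borgs, Chayes and Pittel 2001). The use of typical sets, with one constraint for each subset, follows the method of multiterminal coding (Cover and Thomas 2006).

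Put $\gamma'=\gamma-\delta/4$ and $\varepsilon=e^{-n(\gamma-\delta/2)}$, and write $A=A(\hat\tau)$. Choose an admissible $(q_y)$ with $\int H_S(q_y)f>k_S\gamma'$ for all nonempty $S$. Mix it with a small multiple of the multinomial law, keeping these inequalities. Then choose $\beta$ and $K$. We now have $q_y(v)\ge c$ for all $y\in K$ and $v\in W$.

Let $q_B$ be the $f$-weighted average of $q_y$ over a cell $B$, and let $\pi_B$ be its mean. For $y\in B$ and $\theta\in N$, define
$$q_{y,\theta}=q_B+\sum_a\{\pi_a(y,\theta)-\pi_{B,a}\}\,\delta_{e_a}.$$
This has total mass one and mean $\pi(y,\theta)$. Let $D_K\ge1$ bound all $\ell_a$ and $\nabla^2\ell_a$ on $K\times\Theta_a$, and put $\beta'=\beta/D_K$. Choose the cells and $N$ so small that
$$e^{-\beta}\le q_{y,\theta}(v)/q_B(v)\le e^\beta,\qquad|\pi(y,\theta)-\pi_B|\le\beta',$$
and that $\ell_a$ and $\nabla^2\ell_a$ vary by at most $\beta$ over each cell, uniformly in $\theta_a$.

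Call $I$ *large* if it consists of at least $(1-3\beta)n$ central units, and write $J$ for its complement. Put $q_i=q_B$ when $y_i\in B$, and let $q_{i,S}$ be its marginal on the coordinates in $S$. Let $T_I$ be the set of $w\in W^I$ such that
$$\prod_{i\in I}q_{i,S}(w_{iS})\le e^{-nk_S\gamma'}\ \ (S\ne\emptyset),\qquad\sum_B\Big|\sum_{i\in I:\,y_i\in B}(w_i-\pi_B)\Big|\le2\beta'n.\tag{7}$$
This set depends on the data only through the cell memberships.

Under $P_{I,\theta}=\bigotimes_{i\in I}q_{y_i,\theta}$, minus the logarithm of the product in (7) has mean at least $e^{-\beta}\sum_{i\in I}H_S(q_i)$. By concavity, w.h.p. this is at least $n(\int H_S(q_y)f-\omega)$ for every large $I$. For small $\beta$, Hoeffding's inequality applied to both parts of (7) gives, w.h.p.,
$$P_{I,\theta}(T_I)\ge1-Ce^{-cn}\quad\text{for all large }I\text{ and all }\theta\in N.\tag{8}$$

Let $N_n$ be a $1/n$-net of $N$ with $O(n^k)$ points. Let $\Lambda$ be the set of points of $[-n^2,n^2]^k$ whose coordinates are $0$ or $\pm\varepsilon(1+1/n)^j$ with $j\ge0$ an integer. It has $O(n^{2k})$ points.

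**Lemma 3.** Let $\beta$ be small enough. For every fixed $L$, the following holds w.h.p. Suppose that $I$ is large, $w_J\in W^J$, and $J$ contains a set $R$ regular for $(\hat\tau,\{1,\dots,d\},w_J)$. Suppose that $\theta\in N_n$ and $g\in\Lambda$ satisfy
$$|A_I\pi(\theta)+A_Jw_J-g|\le L\sqrt n.$$
Then there is a law for $w_I$ on $T_I$ under which $|Aw-g|_\infty<\varepsilon$ surely, and $E^*w_{ia}\le(1+\beta/4)\pi_a(y_i,\theta)$ for all $i\in I$ and all $a$.

**Proof.** Let $\kappa(x)=\prod_{j\le k}(1-|x_j|)_+$. Its Fourier transform $\hat\kappa$ is integrable, and $|\hat\kappa|\le\hat\kappa(0)=1$. Let $u$ be either the constant $1$ or a coordinate $w_{ia}$ with $i\in I$. For $\tau\in\mathcal L$ define
$$Z_u(x)=E_{I,\theta}\Big[u\,1_{T_I}\,\varepsilon^{-k}\kappa\Big(\frac{A_I(\tau)w-x}{\varepsilon}\Big)\Big]=\frac1{(2\pi)^k}\int F_u(\xi)\hat\kappa(\varepsilon\xi)e^{-\mathrm i\xi\cdot x}d\xi,$$
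where $F_u(\xi)=E_{I,\theta}[u\,1_{T_I}e^{\mathrm i\xi\cdot A_I(\tau)w}]$. Split $\xi$ into blocks $\xi_a\in\mathbb R^{k_a}$. Write $Z_u=Z_u^{\rm lo}+Z_u^{\rm hi}$, where $Z_u^{\rm lo}$ is the contribution of $\max_a|\xi_a|\le\xi_0$ and the constant $\xi_0$ is chosen next.

*Step 1: high frequencies at fixed $\tau$.* Put $\eta=e^{-k\gamma'/\beta}$. We claim that for large $\xi_0$,
$$\Big|E\big[q_{y,\theta}(v)q_{y,\theta}(v')e^{\mathrm i\xi\cdot s(y,\tau)(v-v')}\mid y\in B\big]\Big|\le\eta\,q_B(v)q_B(v')\tag{9}$$
whenever $v_a\ne v_a'$ and $|\xi_a|>\xi_0$ for some $a$.

Indeed, the phase equals $tp(y)$, where $t\ge\xi_0/m$ and $p=\sum_a\zeta_a\cdot s_a$ with $|\zeta|=1$. By (R2), $p'\ne0$ almost everywhere. Insert
$$1=\frac{h}{p'^2+h}+\frac{p'^2}{p'^2+h}$$
into the integral. The first part is bounded by $C\int_Kh/(p'^2+h)$, which tends to zero as $h\downarrow0$, uniformly in $(\zeta,\tau)$ by Dini's theorem. For fixed $h$, integration by parts bounds the second part by $C_h/t$. This proves (9).

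Now condition on the cell memberships, and suppose that $S=\{a:|\xi_a|>\xi_0\}$ is nonempty. Independence of the observations and (9) give
$$E|F_u(\xi)|^2\le e^{2\beta n}\sum_{w,w'\in T_I}\eta^{\#\{i:\,w_{iS}\ne w'_{iS}\}}\prod_{i\in I}q_i(w_i)q_i(w_i').$$
Pairs with at least $\beta n$ disagreements contribute at most $e^{-nk\gamma'}$ to the sum. For each $w$, at most $e^{\omega n}$ arrays $w'_S$ have fewer disagreements. By (7), each such array that occurs in $T_I$ has probability at most $e^{-nk_S\gamma'}$ under $\bigotimes q_i$. Thus $E|F_u(\xi)|^2\le2e^{\omega n-nk_S\gamma'}$.

The integral of $|\hat\kappa(\varepsilon\xi)|^2$ over the frequencies with this $S$ is at most $C\varepsilon^{-k_S}$. Plancherel's identity yields $E\int|Z_u^{\rm hi}|^2\le Ce^{\omega n-n\delta/4}$. Hence the set $X=\{x:|Z_u^{\rm hi}(x)|>n^{-k}\}$ satisfies
$$E|X|\le n^Ce^{\omega n-n\delta/4}.\tag{10}$$

*Step 2: passage to $\hat\tau$.* Fix $\tau,\theta,I,u,w_J,R,g$. Given the cell memberships, $X$ depends only on $y_I$. Condition also on all observations outside $R$. The two requirements
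$$|G(\tau)|\le Cn\varepsilon,\qquad g-A_J(\tau)w_J\in X$$
confine $\Phi(y_R)$ to a set of volume $C(n\varepsilon)^k|X|$. By Lemma 2(ii) and (10), they hold together with regularity of $R$ with probability at most $n^C\varepsilon^ke^{\omega n-n\delta/4}$.

There are at most $n^C\varepsilon^{-k}e^{\omega n}$ choices of the fixed objects. For small $\beta$, a union bound and (4) show that w.h.p.
$$|Z_u^{\rm hi}(g-A_Jw_J)|\le n^{-k}\quad\text{at }\tau=\hat\tau,\tag{11}$$
simultaneously for all $u$ and all choices allowed in the lemma.

*Step 3: low frequencies.* By (8), deleting $1_{T_I}$ changes $Z_u^{\rm lo}$ by $O(e^{-cn})$. The characteristic function of $s(y_i,\tau)w_i$ has squared modulus at most
$$1-c\sum_{a,b}\{1-\cos(\xi_a\cdot s_a-\xi_b\cdot s_b)\}.$$
Write $\xi=t\zeta$ with $|\zeta|=1$ and $0\le t\le\xi_0\sqrt d$. The sum divided by $t^2$ extends continuously to $t=0$. It is positive for almost every $y$, since $\zeta_a\cdot s_a-\zeta_b\cdot s_b$ is analytic and nonconstant when $\zeta_a\ne0$ and $b\ne a$.

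By Lemma 1, w.h.p., at every low frequency at least $n/2$ units of every large $I$ have characteristic function bounded by $e^{-c|\xi|^2}$. The case $t=0$ also shows that the covariance matrix $\Sigma$ of $n^{-1/2}A_Iw$ has eigenvalues in $[c,C]$.

Substitute $\xi=\xi'/\sqrt n$. The summands are bounded, so Taylor expansion gives
$$E_{I,\theta}\big[u\,e^{\mathrm i\xi\cdot A_I(w-\pi(\theta))}\big]=(E_{I,\theta}u)\,e^{-\xi'^T\Sigma\xi'/2}+o(1)$$
uniformly for bounded $\xi'$. Since $u$ involves at most one unit, the left side is bounded by $e^{-c|\xi'|^2}$ at all low frequencies. Therefore, uniformly in all choices,
$$Z_u^{\rm lo}(x)=n^{-k/2}\Big\{(E_{I,\theta}u)\,\mathcal N_\Sigma\Big(\frac{x-A_I\pi(\theta)}{\sqrt n}\Big)+o(1)\Big\},$$
where $\mathcal N_\Sigma$ is the centred normal density with covariance $\Sigma$.

At $x=g-A_Jw_J$ this density is bounded below, as is $E_{I,\theta}u$. With (11), we obtain $Z_1(x)>0$ and $Z_u(x)/Z_1(x)=(1+o(1))E_{I,\theta}u$. The law proportional to $1_{T_I}\,\kappa((Aw-g)/\varepsilon)\,P_{I,\theta}$ has the stated properties. $\Box$

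For $\theta\in N$, let $\mathcal W_\theta$ be the set of $w\in W^n$ such that $w_I\in T_I$ for some large $I$ and
$$|Aw-A\pi(\theta)|_\infty\le4\varepsilon+n^{-1}|A\pi(\theta)|_\infty.\tag{12}$$

**Lemma 4.** For small $\beta$, w.h.p. and for every $\theta\in N$, the point $\pi(\theta)$ is interior to the convex hull of $\mathcal W_\theta$, relative to the affine hull of $\Delta^n$.

**Proof.** Write $p=\pi(\theta)$. By separation, it suffices to find $w\in\mathcal W_\theta$ with $\langle\nu,w-p\rangle>0$ for each linear functional $\nu$ that is not constant on $\Delta^n$.

Let $x$ maximize $\langle\nu,x\rangle$ over $\{x\in\Delta^n:Ax=Ap\}$. By linear programming duality, there is $\lambda\in\mathbb R^k$ such that $x$ maximizes $\nu'=\nu-A^T\lambda$ over all of $\Delta^n$. Put $b_{ia}=\max_{a'}\nu'_{ia'}-\nu'_{ia}\ge0$ and $\mu=\langle b,p\rangle$. Then $\langle b,x\rangle=0$ and
$$\langle\nu,w-p\rangle=\lambda\cdot A(w-p)+\mu-\langle b,w\rangle.\tag{13}$$
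Since $p$ has positive entries and $\nu$ is not constant, either $\lambda\ne0$ or $\mu>0$.

Choose $g\in\Lambda$ by rounding $(Ap)_j+\varepsilon$ up when $\lambda_j\ge0$, and rounding $(Ap)_j-\varepsilon$ down otherwise. Then $|g-Ap|_\infty\le3\varepsilon+|Ap|_\infty/n\le C$. Every $w$ with $|Aw-g|_\infty<\varepsilon$ satisfies (12) and $\lambda\cdot A(w-p)\ge0$, with strict inequality if $\lambda\ne0$. By (13), it is enough to find such a $w$ with $w_I\in T_I$ for a large $I$ and $\langle b,w\rangle\le(1-\beta/8)\mu$.

Central units have $p_{ia}\ge c$, so at least $n/2$ of them have $\max_ab_{ia}\le C\mu/n$. Assign the vertices $e_1,\dots,e_d$ to these units in nearly equal numbers. Lemma 2(i) gives a regular set $R$ of $2k$ of them. For $i\in R$, let $v_i$ be the assigned vertex.

Choose the other $v_i$ independently. With probability $\beta$, let $v_i$ be a random vertex with mean $x_i$. Otherwise let $v_i=p_i$ if $i$ is central, and let $v_i$ be a random vertex with mean $p_i$ if it is not. Put $I=\{i:v_i=p_i\}$.

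The mean of $\langle b,v\rangle$ is at most $(1-\beta+C/n)\mu$. By Markov's inequality, $\langle b,v\rangle\le(1-\beta/2)\mu$ with probability at least $\beta/3$ for large $n$. Since $Ax=Ap$, the vector $Av$ has mean $Ap+O(1)$, and its total variance is at most $Cn$. By Chebyshev's inequality there is a constant $L$ such that, except with probability $\beta/6$, the set $I$ is large and $|Av-Ap|\le L\sqrt n/2$. Fix an outcome with all three properties.

Apply Lemma 3 with $w_J=v_J$ and a point of $N_n$ within $1/n$ of $\theta$. Moving to this point changes the probabilities of central units by a factor $1+O(1/n)$ and changes $A_Ip$ by $O(1)$. The resulting law has
$$E^*\langle b,w\rangle\le(1+\beta/4)(1+C/n)\langle b,v\rangle\le(1-\beta/8)\mu.$$
Some point of its support is the required $w$. $\Box$

**Proof of Theorem 2.** Let $Q^*(\vartheta)=E\sum_a\pi_a(y,\theta^*)\ell_a(y,\vartheta_a)$. By (R1) and the information inequality, its unique maximizer is $\theta^*$, where its Hessian is $-\mathcal I_c$. By the uniform law of large numbers, $Q_{\pi(\theta^*)}$ and its Hessian converge uniformly to $Q^*$ and its Hessian.

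For $w\in\mathcal W_\theta$, the functions $Q_w$ and $Q_{\pi(\theta^*)}$ differ uniformly by at most $\omega$, and so do their Hessians. Indeed, the units in $J$ contribute $O(\sqrt\beta)$ by the Cauchy–Schwarz inequality. The units in $I$ contribute $O(\beta)$ by the second part of (7) and the choice of cells. The implied constants do not depend on $\beta$.

It follows that $\varphi(w)$ is within $\omega$ of $\theta^*$, and is therefore interior. Expanding $\nabla Q_w$ between $\varphi(w)$ and $\hat\theta$ gives
$$n^{-1}A(\hat\theta)w=(\mathcal I_c+E_1)(\varphi(w)-\hat\theta),\qquad|E_1|\le\omega.\tag{14}$$

Next, $\nabla_\theta\pi_a=\pi_a(se_a-\psi)$. The $\theta$-derivative of $n^{-1}A(\tau)\pi(\theta)$ is thus an average of terms dominated by a multiple of $D^2$. It converges uniformly on $N\times N$ to a continuous function whose value at $(\theta^*,\theta^*)$ is $\mathcal I_c-\mathcal I_o$. Also $A(\hat\theta)\pi(\hat\theta)=0$. For small $r$, w.h.p. $U\subset N$ and, for all $\theta\in U$,
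$$n^{-1}A(\hat\theta)\pi(\theta)=(\mathcal I_c-\mathcal I_o+E_2)(\theta-\hat\theta),\qquad|E_2|\le\beta.\tag{15}$$

By (4) and (12), the left sides of (14) and (15) differ by at most $C\varepsilon+Cn^{-1}\|\theta-\hat\theta\|$. The matrix $\mathcal I_c^{-1}(\mathcal I_c-\mathcal I_o)$ has operator norm $\rho_0$ for $\|\cdot\|$. Hence
$$\|\varphi(w)-\hat\theta\|\le(\rho_0+\omega+C/n)\|\theta-\hat\theta\|+C\varepsilon.$$
For small $\beta$ and large $n$, every $w\in\mathcal W_\theta$ therefore satisfies (6) with $\theta^{(t)}=\theta$.

Fix $w^\circ\in\mathcal W_{\hat\theta}$, which is nonempty by Lemma 4. Since $\|\varphi(w^\circ)-\hat\theta\|\le C\varepsilon$, this point satisfies (6) from every $\theta\in U$. Lemma 4 lets us write $\pi(\theta)=tw^\circ+(1-t)p'$, with $0<t<1$ and $p'$ in the convex hull of $\mathcal W_\theta$. This defines a law on $\mathcal W_\theta\cup\{w^\circ\}$ that satisfies (1) and gives positive mass to $w^\circ$. Use these laws on $U$, and independent imputations elsewhere.

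Inequality (6) now holds on every path started in $U$, and it keeps the chain in $U$ once $e^{-n(\gamma-\delta)}\le r$. After one step the chain lies in the finite set $U\cap\varphi(W^n)$. Each point of this set leads to $\varphi(w^\circ)$ in one step with positive probability. Doeblin's condition therefore holds, and the chain is uniformly ergodic.

Finally, let $r_*$ be the largest distance from $\hat\theta$ in the stationary support. Every point of that support has a predecessor in it, so (6) gives $r_*\le\rho r_*+(1-\rho)e^{-n(\gamma-\delta)}$. Thus $r_*\le e^{-n(\gamma-\delta)}$. $\Box$

## Reference

Blömer, J., Bujna, K. and Kuntze, D. (2014), A theoretical and experimental comparison of the EM and SEM algorithm, *Proc. ICPR 2014*; arXiv:1310.5034.

Borgs, C., Chayes, J. and Pittel, B. (2001), Phase transition and finite-size scaling for the integer partitioning problem, *Random Structures Algorithms*, 19, 247–288.

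Celeux, G. and Diebolt, J. (1985), The SEM algorithm: a probabilistic teacher algorithm derived from the EM algorithm for the mixture problem, *Comp. Statist. Quart.*, 2, 73–82.

Chauvet, G., Deville, J.-C. and Haziza, D. (2011), On balanced random imputation in surveys, *Biometrika*, 98, 459–471.

Costello, K. P. (2009), Balancing Gaussian vectors, *Israel J. Math.*, 172, 145–156.

Cover, T. M. and Thomas, J. A. (2006), *Elements of Information Theory*, 2nd ed., Wiley.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977), Maximum likelihood from incomplete data via the EM algorithm, *J. Roy. Statist. Soc. B*, 39, 1–38.

Deville, J.-C. and Tillé, Y. (2004), Efficient balanced sampling: the cube method, *Biometrika*, 91, 893–912.

Harshaw, C., Sävje, F., Spielman, D. A. and Zhang, P. (2024), Balancing covariates in randomized experiments with the Gram–Schmidt walk design, *J. Amer. Statist. Assoc.*, 119, 2934–2946.

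Ip, E. H. (2002), On single versus multiple imputation for a class of stochastic algorithms estimating maximum likelihood, *Comput. Statist.*, 17, 517–524.

Kallus, N. (2018), Optimal a priori balance in the design of controlled experiments, *J. Roy. Statist. Soc. B*, 80, 85–112.

Karmarkar, N., Karp, R. M., Lueker, G. S. and Odlyzko, A. M. (1986), Probabilistic analysis of optimum partitioning, *J. Appl. Probab.*, 23, 626–645.

Nielsen, S. F. (2000), The stochastic EM algorithm: estimation and asymptotic results, *Bernoulli*, 6, 457–489.

Rao, A. B. and Zhang, P. (2025), On distributional discrepancy for experimental design with general assignment probabilities, *Proc. AISTATS*, PMLR 258; arXiv:2411.02956.

Turner, P., Meka, R. and Rigollet, P. (2020), Balancing Gaussian vectors in high dimension, *Proc. COLT*, PMLR 125.

Wei, G. C. G. and Tanner, M. A. (1990), A Monte Carlo implementation of the EM algorithm and the poor man's data augmentation algorithms, *J. Amer. Statist. Assoc.*, 85, 699–704.
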